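# Decentralized Learning of Personalized Models with Near-Optimal Communication on Every Collaboration Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of $K$ users who learn personalized combinations of $n$ base predictors. The models lie in an $l_1$-ball of radius $\beta$ and are coupled by a graph penalty of strength $\mu$. The decentralized Frank-Wolfe method of Zantedeschi, Bellet and Tommasi solves this problem to accuracy $\varepsilon$ with $O(1/\varepsilon)$ gradient evaluations. Its communication bound is proportional to the number of edges and grows with the curvature of the local losses.

We give a pairwise gossip algorithm in which every message is one signed index. It sends $O\big(\mu\beta^2(\sum_k\sqrt{d_k})^2\log(2n)/\varepsilon\big)$ bits, where the $d_k$ are the weighted degrees. This bound does not involve the number of edges, the spectral gap or the losses. For smooth losses, the same run uses only $O(\sqrt{\log(2n)/\varepsilon})$ gradients per user. We also prove a lower bound for randomized protocols on every weighted graph. In high dimension, it shows that our worst-case communication cost is optimal up to a constant whenever the mean degree is at most a constant times the median degree, and up to a factor $O(\log^2K)$ on all graphs.

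## 1 INTRODUCTION

Much of the data used in machine learning is produced on personal devices, and there are good reasons to leave it there. A single device, however, rarely holds enough examples to train a good predictor, and one model shared by everybody ignores the differences between users. Graph regularization offers a compromise: each user keeps a personal model, and a weighted *collaboration graph* pulls together the models of similar users. The resulting problem can be solved by peer-to-peer exchanges alone, and the main question becomes how much the users have to say to each other.

Zantedeschi et al. (2020) showed that the answer can be logarithmic in the number $n$ of model parameters. In their boosting algorithm, a user wakes up, computes a gradient, adds one base predictor to its model and reports the change to all its neighbors. Their Theorem 1 gives an $O(1/t)$ rate for this procedure. The guarantee has three costs. Every update is broadcast, so the number of edges multiplies the communication bound. Every gradient step triggers messages, so a badly conditioned local loss is paid for in bits. Finally, the number of passes over the data is of order $1/\varepsilon$.

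In this work, we show that all three costs can be avoided at once. Our users do not keep copies of their neighbors' models. When two neighbors meet, each names one randomly drawn base predictor, and both record the difference. The accumulated differences act as a price on the base predictors, against which each user optimizes locally at its own pace. The messages are very noisy, and a standard stochastic gradient analysis would give a $1/\sqrt t$ rate. But the two ends of an edge record exactly opposite errors. The noise therefore lies in directions along which the graph penalty is curved, and its size is governed by effective resistances, whose weighted sum is less than the number of users.

Our contributions are the following. (1) We design a fully decentralized algorithm with a $1/T$ rate in the number $T$ of pairwise exchanges, each of which costs $2\lceil\log_2 2n\rceil$ bits. On a graph with $M$ edges, this improves the communication bound of Zantedeschi et al. by a factor of order at least $M/K$, and removes its dependence on the losses. (2) In the same run, the error due to the losses decreases as $1/N^2$ in the number $N$ of local gradients, instead of $1/N$. (3) We prove a nearly matching communication lower bound on every weighted graph, which already holds for the Adaboost loss.

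## 2 RELATED WORK

**Decentralized personalized learning.** Graph-regularized personal models were trained by exchanging full parameter vectors in (Vanhaesebrouck et al., 2017; Bellet et al., 2018). The closest work to ours is that of Zantedeschi et al. (2020), which builds on block-coordinate Frank-Wolfe (Lacoste-Julien et al., 2013). To our knowledge, theirs is the best earlier guarantee for our problem among those logarithmic in $n$. They also learn the graph, a step that we leave unchanged.

For smooth and strongly convex losses, nearly optimal numbers of communication rounds are known with a server (Hanzely et al., 2020) and with a Laplacian penalty (Sadiev et al., 2022). A round of the latter method sends $n$ numbers over every edge, and the lower bounds in both papers assume that iterates stay in a linear span. Lin et al. (2025) sample terms of the regularizer to obtain a constant expected number of messages per iteration. Their messages are full vectors, and they need $\tilde O(\varepsilon^{-2})$ iterations without strong convexity.

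**Compressed communication.** Compression has been analyzed for stochastic multi-task problems with pairwise constraints (Singh et al., 2021) and for nonconvex graph-regularized objectives (Tharakan and Fischione, 2026), with $T^{-1/2}$ rates. For a single $l_1$-constrained model, Bellet et al. (2015) give a distributed Frank-Wolfe method and a deterministic lower bound. Acharya et al. (2019) obtain communication logarithmic in the dimension by sparsifying mirror descent. These two papers have no collaboration graph in the objective.

**Techniques that we build on.** Replacing a point of the $l_1$-ball by a random vertex is Maurey's method (Pisier, 1981), and sampling from exponential weights to solve a game goes back to Grigoriadis and Khachiyan (1995). Our price update is a sampled form of the dual view of conditional gradient (Bach, 2015). Our local update adapts the accelerated entropic scheme of Auslender and Teboulle (2006). It reuses each gradient over many exchanges, as in gradient sliding (Lan, 2016; Lan et al., 2021).

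Controlling edge sampling through effective resistances and the identity of Foster (1949) is the idea behind spectral sparsification (Spielman and Srivastava, 2011). Resistances also appear in gossip for consensus problems (Aybat and Gürbüzbalaban, 2017), including continuous-time methods that decouple computation from communication (Nabli and Oyallon, 2025). What we add is an analysis showing that edges and coordinates can both be sampled, without strong convexity, while keeping a $1/T$ rate with a nearly optimal constant.

## 3 PROBLEM SETTING AND NOTATIONS

The users $[K]=\{1,\dots,K\}$ are the nodes of a fixed undirected graph with weights $w_{k,l}\ge0$ and $M$ edges. The graph need not be connected. Isolated users play no role, so we assume that all degrees $d_k=\sum_{l\neq k} w_{k,l}$ are positive. We write
$$\bar d=\frac1K\sum_k d_k,\qquad S=\sum_k\sqrt{d_k},\qquad\text{so that}\quad S^2\le K^2\bar d .$$

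**Objective function.** Let $\mu,\beta>0$ and $\mathcal B=\{x\in\mathbb R^n:\|x\|_1\le\beta\}$. User $k$ privately holds a continuous convex function $F_k$ on $\mathcal B$. The goal is to solve
$$\min_{\alpha\in\mathcal B^K}\ f(\alpha)=\sum_{k=1}^K F_k(\alpha_k)+\frac\mu2\sum_{k<l}w_{k,l}\|\alpha_k-\alpha_l\|_2^2, \tag{1}$$
with each user returning its own block. We denote by $\alpha^*$ a minimizer and by $f^*$ the minimum.

We call $F_k$ *$L_k$-smooth*, for $L_k>0$, if it is differentiable and
$$F_k(y)\le F_k(x)+\langle\nabla F_k(x),y-x\rangle+\tfrac{L_k}{2}\|y-x\|_1^2\qquad(x,y\in\mathcal B).$$
We then set $L=\sum_kL_k$. The main example is the Adaboost loss
$$F_k(x)=d_kc_k\ln\sum_{i=1}^{m_k}e^{-[A_kx]_i}, \tag{2}$$
where $c_k>0$ is a confidence and $[A_k]_{ij}$ is the margin of base predictor $j$ on example $i$. The second derivative of the logarithm in (2) along a direction $h$ is a variance of the numbers $[A_kh]_i$. Hence any $L_k\ge d_kc_k\max_{i,j}[A_k]_{ij}^2$ is valid.

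**Decentralized model.** Users wake up according to independent Poisson clocks, and exchanges are instantaneous and reliable (Boyd et al., 2006). Users can read the time elapsed since a common start; this replaces the global iteration counter used by Zantedeschi et al. Each user knows its incident weights and the degrees of its neighbors (see Remark 1). Local arithmetic is exact, and we count the bits in the contents of all messages.

**The guarantee to be improved.** For the loss (2), take $L_k=d_kc_k\|A_k\|_1^2$, which is at least the value above. With its explicit curvature bound, Theorem 1 of Zantedeschi et al. (2020) guarantees expected error $\varepsilon$ after
$$\frac{6K\big(4\beta^2(L+\mu K\bar d)+p_0\big)}{\varepsilon} \tag{3}$$
wake-ups, where $p_0$ is the initial error. Each wake-up costs one gradient and $2(M/K)(Z+\log_2 n)$ bits on average, where $Z$ is the length of a float.

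**Outline.** Section 4 presents the algorithm and its guarantees, and Section 5 the lower bound. Complete proofs are in the supplementary material.

## 4 DECENTRALIZED BOOSTING WITH SINGLE-INDEX MESSAGES

Let $V=\beta[I_n,-I_n]$. Its columns $V_1,\dots,V_{2n}$ are the vertices of $\mathcal B$, which we call *atoms*. If $\Delta$ is the probability simplex of $\mathbb R^{2n}$, then $V\Delta=\mathcal B$. An atom is a signed base predictor and is described by $\lceil\log_22n\rceil$ bits.

### 4.1 Decentralized Algorithm

The parameters are a communication budget $T>0$ and integer gradient budgets $N_k\ge1$. Time is scaled so that the run occupies $[0,1]$. Define
$$\lambda=\frac TS,\qquad \omega_{k,l}=\frac{1}{\lambda\,(d_k^{-1/2}+d_l^{-1/2})},\qquad H_k=\lceil6\lambda\sqrt{d_k}\rceil,\qquad \theta_k(t)=\frac{\lfloor H_kt\rfloor+1}{H_k}.$$
Thus $\theta_k(t)$ is the current time rounded up to a local grid.

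User $k$ maintains a distribution $\pi_k(t)\in\Delta$ over atoms, with mean $s_k(t)=V\pi_k(t)$. It also maintains a *balance* $u_k(t)\in\mathbb R^n$, initially zero, which defines its *price*
$$p_k(t)=\mu\,u_k(t)/\theta_k(t)^2 .$$
The price estimates the gradient of the graph penalty with respect to the model of user $k$. At the end of the run, the user returns
$$\hat\alpha_k=\int_0^12t\,s_k(t)\,dt\ \in\mathcal B .$$

**Communication step.** The clock of user $k$ has rate $\lambda\sqrt{d_k}$, so the expected total number of wake-ups is $T$. When user $k$ wakes up at time $t$:

1. It picks one neighbor $l$, with probability $w_{k,l}/d_k$.
2. Users $k$ and $l$ draw atoms $\hat s_k$ and $\hat s_l$ from their current distributions and send them to each other.
3. They update their balances by opposite amounts:
$$u_k\leftarrow u_k+2t\,\omega_{k,l}(\hat s_k-\hat s_l),\qquad u_l\leftarrow u_l+2t\,\omega_{k,l}(\hat s_l-\hat s_k).$$

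**Update step.** Each user sets $\pi_k(t)$ by one of three rules. The first two require $F_k$ to be $L_k$-smooth. They split time into epochs $I_i=[(i-1)/N_k,\,i/N_k)$ for $i=1,\dots,N_k$, and use one gradient per epoch.

Let $\gamma_i=(2i-1)/i^2$, and let $x^{(0)}=v^{(0)}\in\Delta$ be uniform; we omit the index $k$ on these local variables. At the start of epoch $i$, the user computes
$$y^{(i)}=(1-\gamma_i)x^{(i-1)}+\gamma_iv^{(i-1)},\qquad g^{(i)}=\nabla F_k(Vy^{(i)}).$$
For $t\in I_i$ it then uses one of the following.

- *Accelerated rule:*
$$[\pi_k(t)]_j\ \propto\ v^{(i-1)}_j\exp\Big(-\frac{2i-1}{4\beta^2L_k}\,\big\langle V_j,\ g^{(i)}+p_k(t)\big\rangle\Big).$$
- *Greedy rule:* $\pi_k(t)$ is the point mass on the first $j$ minimizing $\langle V_j,\,g^{(i)}+p_k(t)\rangle$.

At the end of the epoch it sets
$$v^{(i)}=\frac{N_k^2}{2i-1}\int_{I_i}2t\,\pi_k(t)\,dt\ \in\Delta,\qquad x^{(i)}=(1-\gamma_i)x^{(i-1)}+\gamma_iv^{(i)} .$$

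The third rule needs no smoothness and no epochs.

- *Exact rule:* $\pi_k(t)$ is the minimizer of $F_k(V\pi)+\langle p_k(t),V\pi\rangle$ over $\Delta$ with least Euclidean norm.

Under every rule, $\pi_k$ changes only at the user's own exchanges, grid points and epoch boundaries. All the integrals above are therefore finite sums.

### 4.2 Convergence Analysis, Communication and Memory Costs

The analysis has two parts. We first show that each rule responds almost optimally to any sequence of prices. We then measure the distance from the balances to their ideal values in the norm given by the pseudo-inverse of the graph Laplacian. The result is an error bound in which communication and computation appear in separate terms.

**Theorem 1.** *For every weighted graph and all budgets $T,N_1,\dots,N_K$, the algorithm sends $2T\lceil\log_22n\rceil$ bits in expectation, and its output satisfies*
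$$\mathbb E[f(\hat\alpha)]-f^*\ \le\ \frac{24\,\mu\beta^2S^2}{T}+2\sum_{k=1}^K\delta_k,$$
*where*
$$\delta_k=\begin{cases}4\beta^2L_k\ln(2n)/N_k^2&\text{if user $k$ follows the accelerated rule,}\\ 8\beta^2L_k/N_k&\text{if it follows the greedy rule,}\\ 0&\text{if it follows the exact rule.}\end{cases}$$

Theorem 1 contains the guarantee (3). Take $T$ to be a multiple of $K$, and let all users follow the greedy rule with $N_k=T/K$. The run then uses $T$ gradients and $T$ expected wake-ups, and its error is at most $24K\beta^2(L+\mu K\bar d)/T$. But a wake-up now involves one neighbor instead of all of them. Choosing the two budgets separately gives more.

**Corollary 1.** *For any continuous convex losses, expected error $\varepsilon$ is reached with*
$$\frac{96\,\mu\beta^2S^2\,\lceil\log_22n\rceil}{\varepsilon}$$
*bits in expectation. If each $F_k$ is $L_k$-smooth, the accelerated rule achieves this with $\big\lceil4\beta\sqrt{L\ln(2n)/\varepsilon}\,\big\rceil$ gradients per user.*

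**Table 1:** Guarantees for expected error $\varepsilon$, up to absolute constants and ignoring $p_0$. Recall that $S^2\le K^2\bar d$.

| | Zantedeschi et al. (2020) | Corollary 1 |
|---|---|---|
| Wake-ups | $\beta^2K(L+\mu K\bar d)/\varepsilon$ | $\mu\beta^2S^2/\varepsilon$ |
| Total bits | $\beta^2M(L+\mu K\bar d)(Z+\log n)/\varepsilon$ | $\mu\beta^2S^2\log(2n)/\varepsilon$ |
| Gradients per user | $\beta^2(L+\mu K\bar d)/\varepsilon$ | $1+\beta\sqrt{L\log(2n)/\varepsilon}$ |

The bound on the number of bits improves by a factor of order at least
$$\frac MK\Big(1+\frac{L}{\mu K\bar d}\Big).$$
The first factor is of order $K$ on dense graphs. The second is large when the coupling is weak compared with the curvature of the losses. In particular, for given weighted degrees, the graph no longer has to be sparse for the model update to be cheap in bits.

Under the first two rules, an update of $\pi_k$ takes $O(n)$ operations and does not access the data. Apart from the data, the network stores $O(Kn+M)$ numbers. The greedy rule adds at most one base predictor per update, as in boosting, whereas the accelerated rule returns dense models in general.

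**Remark 1 (Information needed by the users).** The degree of a neighbor is used only in $\omega_{k,l}$. If it is not known beforehand, it can be attached to each message. A message then consists of one index and one float, as in (Zantedeschi et al., 2020). Moreover, neither $S$ nor the horizon has to be known. The users can agree on any $\lambda$ and keep running past time 1. At every integer time $\tau$, Theorem 1 then holds for the weighted average $\tau^{-2}\int_0^\tau 2t\,s_k(t)\,dt$, with budgets $\tau\lambda S$ and $\tau N_k$ (Section C).

## 5 LOWER BOUND ON THE COMMUNICATION COST

We now show that the number of bits in Corollary 1 cannot be reduced by much, whatever the graph.

**Protocols.** All users know the graph, the parameters and a random seed $\mathcal R$ that is independent of the data. They have unlimited computing power. They may send point-to-point messages to anyone, neighbor or not, over any number of rounds. The output of user $k$ is a point of $\mathcal B$ determined by its data, by $\mathcal R$ and by the concatenation $W_k$ of the bits it has received. The cost is $\sum_k\mathbb E|W_k|$.

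A schedule of exchanges that does not depend on the data is part of $\mathcal R$ and is free. Any information about the data that is conveyed through timing or addressing must be written out as bits. Both our algorithm and that of Zantedeschi et al. are protocols in this sense.

Sort the degrees as $d_{(1)}\ge\dots\ge d_{(K)}$, and let
$$\Lambda=\max_{k}\ k\sqrt{d_{(k)}},$$
the maximum being attained at $k=\kappa$.

**Theorem 2.** *Fix any weighted graph, let $0<a\le\sqrt\mu$ and $\varepsilon>0$, and suppose that*
$$r=\Big\lfloor\frac{a^2\beta^2\Lambda^2}{2^{10}\kappa\,\varepsilon}\Big\rfloor\qquad\text{satisfies}\qquad\max\{1,a\beta\}\le r\le \frac n{256}.$$
*Consider a protocol with expected error at most $\varepsilon$ on all instances of (1) that have Adaboost losses, confidences $c_k=1$ and margins in $\{-a,0,a\}$. On one of these instances, its cost is at least*
$$2^{-15}\,\frac{a^2\beta^2\Lambda^2}{\varepsilon}\,\log_2\Big\lfloor\frac nr\Big\rfloor\quad\text{bits}.$$

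The condition on $r$ holds for every sufficiently small $\varepsilon$, provided that $n$ is large enough. This high-dimensional regime is the one in which a logarithmic dependence on $n$ matters. Let $d_{\rm med}=d_{(\lceil K/2\rceil)}$ be the median degree.

**Corollary 2.** *Suppose that the condition of Theorem 2 holds with $a=\sqrt\mu$, and that $n\ge r^2$. Consider the smallest worst-case cost of reaching expected error $\varepsilon$, either over Adaboost losses or over all continuous convex losses. The cost in Corollary 1 exceeds it by a factor of at most*
$$O\Big(\min\big\{\bar d/d_{\rm med},\ (1+\ln K)^2\big\}\Big).$$
*In particular, on every graph with $\bar d=O(d_{\rm med})$, the optimal cost is $\Theta(\mu\beta^2K^2\bar d\,\log(n)/\varepsilon)$ bits.*

The last case includes all graphs with comparable weighted degrees. It also includes all unweighted graphs of bounded average degree, such as trees and planar graphs. For these graphs, the optimal cost depends on the graph only through the number of users and the total weight.

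## 6 FUTURE WORK

Our bounds leave three gaps. For very uneven degrees, they can differ by a factor of order $\log^2K$. If $c_k=1$ and margins are restricted to $[-1,1]$, they match in $\mu$ only for $\mu=O(1)$, so smoothness might save communication under stronger coupling. When $n$ is small compared with $1/\varepsilon$, Theorem 2 does not apply, and methods that send full vectors may be preferable.

Our results are theoretical and concern a fixed graph. It would be interesting to evaluate the algorithm experimentally inside the alternating scheme of Zantedeschi et al., and to find out whether the graph can also be learned from single-index messages.

---

# SUPPLEMENTARY MATERIAL

Section A analyzes the algorithm and Section B proves the lower bound. Section C derives the two corollaries and the remaining claims of Section 4.2.

## A PROOF OF THEOREM 1

The expected number of exchanges is $\lambda S=T$, and each consists of two atoms. This gives the number of bits. It remains to bound the error.

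### A.1 Guarantee for the Local Updates

The first lemma is deterministic: it holds for every realization of the prices.

**Lemma 1.** *For every user $k$ and every $z\in\mathcal B$,*
$$F_k(\hat\alpha_k)-F_k(z)+\int_0^12t\,\langle p_k(t),\,s_k(t)-z\rangle\,dt\ \le\ \delta_k .$$

*Proof.* We drop the index $k$. Under the exact rule, $F(s(t))-F(z)+\langle p(t),s(t)-z\rangle\le0$ for all $t$. We integrate against the probability density $2t$ and apply Jensen's inequality.

For the other two rules, write $z=V\pi^*$ with $\pi^*\in\Delta$, and let $\phi(\pi)=F(V\pi)$. Since $\|Vh\|_1\le\beta\|h\|_1$, the function $\phi$ is $\beta^2L_k$-smooth on $\Delta$. Set
$$B_i=\frac{i^2}{N^2},\qquad b_i=B_i-B_{i-1}=\int_{I_i}2t\,dt,\qquad \eta=\frac{4\beta^2L_k}{N^2}.$$
Then $\gamma_i=b_i/B_i$ and $B_ix^{(i)}=B_{i-1}x^{(i-1)}+b_iv^{(i)}$. In particular, $Vx^{(N)}=\hat\alpha$.

Let $\ell$ be the linearization of $\phi$ at $y^{(i)}$. Its gradient is $V^\top g^{(i)}$, and $\ell\le\phi$ on $\Delta$. We have $x^{(i)}-y^{(i)}=\gamma_i(v^{(i)}-v^{(i-1)})$ and $B_i\gamma_i^2\le4/N^2$. Smoothness therefore gives
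$$\begin{aligned}B_i\phi(x^{(i)})&\le B_{i-1}\ell(x^{(i-1)})+b_i\ell(v^{(i)})+\tfrac\eta2\|v^{(i)}-v^{(i-1)}\|_1^2\\&\le B_{i-1}\phi(x^{(i-1)})+b_i\phi(\pi^*)+b_i\langle V^\top g^{(i)},v^{(i)}-\pi^*\rangle+\tfrac\eta2\|v^{(i)}-v^{(i-1)}\|_1^2 .\end{aligned}$$
For $t\in I_i$, let $h(t)=V^\top(g^{(i)}+p(t))$. We sum over $i$, add the price term and use the definition of $v^{(i)}$. This shows that the left-hand side of the lemma is at most $\sum_{i=1}^NE_i$, where
$$E_i=\int_{I_i}2t\,\langle h(t),\pi(t)-\pi^*\rangle\,dt+\frac\eta2\|v^{(i)}-v^{(i-1)}\|_1^2 .$$

Under the greedy rule the integrand is nonpositive. Hence $E_i\le2\eta$ and $\sum_iE_i\le8\beta^2L_k/N$.

Under the accelerated rule, all $\pi(t)$ and $v^{(i)}$ have positive entries, and $\ln(\pi_j(t)/v_j^{(i-1)})+(b_i/\eta)h_j(t)$ does not depend on $j$. In terms of the Kullback-Leibler divergence, this gives
$$b_i\langle h(t),\pi(t)-\pi^*\rangle=\eta\Big[\mathrm{KL}(\pi^*\|v^{(i-1)})-\mathrm{KL}(\pi^*\|\pi(t))-\mathrm{KL}(\pi(t)\|v^{(i-1)})\Big].$$
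We average over $I_i$ with density $2t/b_i$, under which $\pi(t)$ has mean $v^{(i)}$. As KL is convex in each argument,
$$\int_{I_i}2t\,\langle h(t),\pi(t)-\pi^*\rangle\,dt\le\eta\Big[\mathrm{KL}(\pi^*\|v^{(i-1)})-\mathrm{KL}(\pi^*\|v^{(i)})-\mathrm{KL}(v^{(i)}\|v^{(i-1)})\Big].$$
By Pinsker's inequality, $\mathrm{KL}(v^{(i)}\|v^{(i-1)})\ge\frac12\|v^{(i)}-v^{(i-1)}\|_1^2$, which absorbs the last term of $E_i$. The rest telescopes, so $\sum_iE_i\le\eta\,\mathrm{KL}(\pi^*\|v^{(0)})\le\eta\ln(2n)$. ∎

### A.2 Resistance Bound

Orient each edge $e=\{k,l\}$ arbitrarily, and let $\chi_e\in\mathbb R^K$ have entry $+1$ at $k$, entry $-1$ at $l$ and zeros elsewhere. Let $Q=\sum_ew_e\chi_e\chi_e^\top$ be the Laplacian, $Q^+$ its pseudo-inverse, and $R_e=\chi_e^\top Q^+\chi_e$ the effective resistance of $e$. The next lemma is a degree-weighted variant of Foster's bound.

**Lemma 2.** $\displaystyle\sum_{e=\{k,l\}}w_eR_e\min\{\sqrt{d_k},\sqrt{d_l}\}\le S.$

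*Proof.* For $C\subseteq[K]$, let $Q_C=\sum_{e\subseteq C}w_e\chi_e\chi_e^\top$. Since $0\preceq Q_C\preceq Q$, the matrix $(Q^+)^{1/2}Q_C(Q^+)^{1/2}$ has its eigenvalues in $[0,1]$. Its rank is at most $|C|$. Taking its trace gives $\sum_{e\subseteq C}w_eR_e\le|C|$. We apply this to $C=\{k:\sqrt{d_k}>y\}$ and integrate over $y>0$. ∎

### A.3 Evolution of the Balances

We stack the vectors $\alpha_k$, $s_k(t)$, $p_k(t)$ and $u_k(t)$ as the rows of $K\times n$ matrices $\alpha$, $s(t)$, $p(t)$ and $U(t)$. We use the Frobenius inner product and the seminorm $\|X\|_*^2=\langle X,Q^+X\rangle$. The graph penalty equals $\frac\mu2\langle\alpha,Q\alpha\rangle=\frac\mu2\|Q\alpha\|_*^2$. Set
$$\sigma^2=\frac{4\beta^2S}{\lambda}=\frac{4\beta^2S^2}{T}.$$

Exchanges on the edge $e=\{k,l\}$ form a Poisson process of rate $\rho_e=\lambda w_e(d_k^{-1/2}+d_l^{-1/2})$. The coefficient $\omega_e=\omega_{k,l}$ satisfies
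$$\rho_e\omega_e=w_e,\qquad \omega_e\le\min\{\sqrt{d_k},\sqrt{d_l}\}/\lambda . \tag{4}$$
An exchange on $e$ at time $t$ adds to $U$ the matrix $J_e(t)=2t\,\omega_e\,\chi_e(\hat s_k-\hat s_l)^\top$.

We use the compensation formula for Poisson processes in the following form. Let $\Phi_e(t)$ depend on the history strictly before $t$ and on the two atoms drawn at $t$. Then the expected sum of $\Phi$ over all exchanges up to time $t$ equals $\mathbb E\int_0^t\sum_e\rho_e\,\hat{\mathbb E}[\Phi_e(\tau)]\,d\tau$, where $\hat{\mathbb E}$ averages over the atoms only.

Every quantity to which we apply this formula is bounded by a polynomial in the total number of exchanges, and hence is integrable. Our processes have finitely many jumps, so left limits can be ignored inside time integrals.

A first consequence, using $\|\hat s_k-\hat s_l\|_1\le2\beta$ and (4), is
$$\mathbb E\|u_k(t)\|_1\le\int_0^t\sum_{e\ni k}\rho_e\cdot2\tau\,\omega_e\cdot2\beta\,d\tau=2\beta d_kt^2 . \tag{5}$$

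**Lemma 3.** *Let $z(t)$ be either $s(t)$ or the constant $\alpha^*$, and let $X(t)=U(t)-\int_0^t2\tau\,Qz(\tau)\,d\tau$. Then*
$$\mathbb E\|X(t)\|_*^2=\int_0^t\Big(4\tau\,\mathbb E\langle X(\tau),s(\tau)-z(\tau)\rangle+\nu(\tau)\Big)d\tau,\qquad\text{with }0\le\nu(\tau)\le4\tau^2\sigma^2 .$$

*Proof.* Each $\chi_e$ lies in the range of $Q$. Hence so do the columns of $X(t)$, and $\langle X(t),Q^+QY\rangle=\langle X(t),Y\rangle$ for every matrix $Y$.

Between exchanges, $\|X\|_*^2$ therefore has derivative $-4t\langle X,z\rangle$. At an exchange on $e$, it changes by $2\langle X(t-),Q^+J_e(t)\rangle+\|J_e(t)\|_*^2$. The atom $\hat s_k$ has mean $s_k$, so (4) gives
$$\sum_e\rho_e\,\hat{\mathbb E}[J_e(t)]=2t\sum_{e=\{k,l\}}w_e\chi_e(s_k-s_l)^\top=2t\,Qs(t).$$
The linear part of the jumps thus contributes $4t\langle X,s\rangle$ per unit time. For the quadratic part, $\|\hat s_k-\hat s_l\|_2\le2\beta$, (4) and Lemma 2 give
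$$\nu(t):=\mathbb E\sum_e\rho_e\,\hat{\mathbb E}\|J_e(t)\|_*^2\le16t^2\beta^2\sum_ew_e\omega_eR_e\le\frac{16t^2\beta^2S}{\lambda}=4t^2\sigma^2 .$$
The compensation formula concludes the proof. ∎

The next lemma bounds the effect of rounding time in the definition of the prices.

**Lemma 4.** $\displaystyle\mathbb E\int_0^12t\,\Big|\Big\langle\frac{\mu U(t)}{t^2}-p(t),\ s(t)-\alpha^*\Big\rangle\Big|\,dt\le\frac{\mu\sigma^2}{3}.$

*Proof.* Since $\theta_k(t)\ge t$, we have $0\le1-t^2/\theta_k(t)^2\le2(\theta_k(t)-t)/t$. By (5),
$$\mathbb E\Big\|\frac{\mu u_k(t)}{t^2}-p_k(t)\Big\|_1\le4\mu\beta d_k\,\frac{\theta_k(t)-t}{t}.$$
Moreover, $\|s_k(t)-\alpha_k^*\|_\infty\le2\beta$ and $\int_0^1(\theta_k(t)-t)\,dt=1/(2H_k)$. User $k$ thus contributes at most
$$\frac{8\mu\beta^2d_k}{H_k}\le\frac{4\mu\beta^2\sqrt{d_k}}{3\lambda}.$$
Summing over $k$ gives the claim. ∎

### A.4 Convergence Analysis

**Decomposition of the error.** Expanding the penalty around $\alpha^*$ gives
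$$f(\alpha)-f^*=G(\alpha)+\frac\mu2\|Q(\alpha-\alpha^*)\|_*^2, \tag{6}$$
where
$$G(\alpha)=\sum_k\big(F_k(\alpha_k)-F_k(\alpha_k^*)\big)+\mu\langle Q\alpha^*,\alpha-\alpha^*\rangle .$$
The function $G$ is convex and vanishes at $\alpha^*$. For $\alpha\in\mathcal B^K$ and $\gamma\in(0,1]$, applying (6) at $\alpha^*+\gamma(\alpha-\alpha^*)$ gives $0\le\gamma G(\alpha)+O(\gamma^2)$. Hence $G\ge0$ on $\mathcal B^K$.

Consider the two processes of Lemma 3,
$$\Xi(t)=U(t)-\int_0^t2\tau\,Qs(\tau)\,d\tau,\qquad Y(t)=U(t)-t^2Q\alpha^* .$$
They satisfy $Q(\hat\alpha-\alpha^*)=Y(1)-\Xi(1)$. By (6) and $G\ge0$,
$$f(\hat\alpha)-f^*\le2\Big(G(\hat\alpha)+\frac\mu2\|Y(1)\|_*^2\Big)+\mu\|\Xi(1)\|_*^2 . \tag{7}$$

**The sampling noise.** Lemma 3 with $z=s$ gives
$$\mathbb E\|\Xi(t)\|_*^2\le\tfrac43\sigma^2t^3 . \tag{8}$$

**The distance to the ideal balances.** Let $\psi(t)=\mathbb E\|Y(t)\|_*^2$. The difference $Y(t)-\Xi(t)$ is bounded by a deterministic constant times $t^2$. So (8) implies $\psi(t)/t^2\to0$ as $t\to0$.

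By Lemma 3 with $z=\alpha^*$, the function $\psi$ is absolutely continuous. Since $\psi\ge0$, for almost every $t$ we have
$$\frac{d}{dt}\,\frac{\psi(t)}{t^2}\le\frac{\psi'(t)}{t^2}\le\frac4t\,\mathbb E\langle Y(t),s(t)-\alpha^*\rangle+4\sigma^2 .$$
By (5), $\mathbb E|\langle Y(t),s(t)-\alpha^*\rangle|=O(t^2)$. We may therefore integrate over $(0,1]$ and exchange the integral with the expectation. After multiplying by $\mu/2$ and substituting the definition of $Y$, we obtain
$$\frac\mu2\psi(1)\le\mathbb E\int_0^12t\,\Big\langle\frac{\mu U(t)}{t^2},\,s(t)-\alpha^*\Big\rangle dt-\mu\,\mathbb E\langle Q\alpha^*,\hat\alpha-\alpha^*\rangle+2\mu\sigma^2 .$$
By Lemma 4, replacing $\mu U(t)/t^2$ by $p(t)$ costs at most $\mu\sigma^2/3$. By Lemma 1 with $z=\alpha_k^*$,
$$\int_0^12t\,\langle p(t),s(t)-\alpha^*\rangle\,dt\le\sum_k\delta_k-\sum_k\big(F_k(\hat\alpha_k)-F_k(\alpha_k^*)\big).$$
Together these give
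$$\mathbb E\Big[G(\hat\alpha)+\frac\mu2\|Y(1)\|_*^2\Big]\le\sum_k\delta_k+\frac73\mu\sigma^2 . \tag{9}$$

**Conclusion.** Inserting (8) and (9) into (7) yields
$$\mathbb E[f(\hat\alpha)]-f^*\le2\sum_k\delta_k+\Big(\frac{14}3+\frac43\Big)\mu\sigma^2=2\sum_k\delta_k+\frac{24\mu\beta^2S^2}{T}. \qquad∎$$

## B PROOF OF THEOREM 2

We hide a sparse vector in the data on one side of a cut. We then show that many users on the other side must recover a constant fraction of its support, and conclude by Fano's inequality.

### B.1 Construction of the Instances

**The cut.** Take a partition of $[K]$ into two sides that maximizes the weight of the cut. Every user has at least half of its degree across the cut, since otherwise moving it would increase the weight. One side contains a set $P$ of at least $\kappa/2$ of the $\kappa$ users of largest degree. We call the users on the other side *informed*, and denote their set by $\mathcal I$. Then
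$$\sum_{l\in\mathcal I}w_{k,l}\ge d_{(\kappa)}/2\qquad(k\in P). \tag{10}$$

**The hidden vector.** Let $q=\lfloor n/r\rfloor\ge256$, and fix $r$ disjoint blocks of $q$ coordinates. Choose $b\in[\beta/(\sqrt2\,r),\,\beta/r]$ such that $e^{2ab}=n_+/n_-$ for some positive integers $n_+,n_-$. Note that $ab\le1$, because $r\ge a\beta$.

Draw $j_1,\dots,j_r$ independently of each other and of $\mathcal R$, with $j_i$ uniform in block $i$. Let $x\in\mathcal B$ have entry $b$ at these $r$ coordinates and zero elsewhere.

**The data.** Any matrix is a margin matrix: take its rows as the examples, the coordinate maps as the base predictors, and all labels equal to $+1$.

For each $\xi\in\{-1,1\}^n$, the matrix of an informed user contains the row $a\xi$ with multiplicity $n_+^{h}n_-^{r-h}$, where $h=|\{i:\xi_{j_i}=1\}|$. This multiplicity is proportional to $e^{a\langle\xi,x\rangle}$. The sum in (2) therefore factorizes over coordinates:
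$$F_l(\alpha_l)=\text{const}+d_l\sum_{j=1}^n\ln\cosh\big(a(\alpha_{l,j}-x_j)\big)\qquad(l\in\mathcal I).$$
The number of rows is $2^{n-r}(n_++n_-)^r$. It does not depend on $x$, and the theorem places no restriction on it. Every other user receives the zero matrix of the same size. Its loss is constant and its data are independent of $x$.

### B.2 Accurate Models Reveal the Support

The objective is minimized by setting $\alpha_k=x$ for all $k$, which makes all penalty terms and all $\ln\cosh$ terms vanish. Since $d_l\ge\sum_{k\in P}w_{k,l}$, every $\alpha\in\mathcal B^K$ satisfies
$$f(\alpha)-f^*\ge\sum_{k\in P}\sum_{l\in\mathcal I}w_{k,l}\sum_{j=1}^n\Big[\ln\cosh\big(a(\alpha_{l,j}-x_j)\big)+\frac\mu2(\alpha_{k,j}-\alpha_{l,j})^2\Big]. \tag{11}$$

Let $\alpha$ now be the output of the protocol. For $k\in P$, let $\hat\jmath_{k,i}$ be the first coordinate of block $i$ at which $\alpha_k$ is largest, and let $\zeta_{k,i}=\mathbb P[\hat\jmath_{k,i}\ne j_i]$.

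Suppose that $\hat\jmath_{k,i}\ne j_i$. Then either $\alpha_{k,j_i}\le b/2$ or $\alpha_{k,\hat\jmath_{k,i}}\ge b/2$. In both cases, block $i$ contains a coordinate $j$ with $|\alpha_{k,j}-x_j|\ge b/2$. For every $l\in\mathcal I$, one of $|\alpha_{l,j}-x_j|$ and $|\alpha_{k,j}-\alpha_{l,j}|$ is then at least $b/4$.

On $[0,1]$ we have $\tanh y\ge y/2$, and hence $\ln\cosh y\ge y^2/4$. As $ab\le1$ and $a^2\le\mu$, the bracket in (11) at this coordinate is at least
$$\min\big\{\ln\cosh(ab/4),\ \mu b^2/32\big\}\ge\frac{a^2b^2}{64}\ge\frac{a^2\beta^2}{128\,r^2}.$$
Taking expectations in (11) and using (10), we get
$$\varepsilon\ge\frac{a^2\beta^2d_{(\kappa)}}{256\,r^2}\sum_{k\in P}\sum_{i=1}^r\zeta_{k,i}.$$
The definition of $r$ gives $r\le a^2\beta^2\kappa\,d_{(\kappa)}/(1024\,\varepsilon)$. Therefore
$$\sum_{k\in P}\sum_{i=1}^r\zeta_{k,i}\le\frac{\kappa r}4\le\frac{|P|\,r}2 . \tag{12}$$

### B.3 Counting the Bits

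Entropies are measured in bits. For $k\in P$, the estimates $\hat\jmath_{k,i}$ are functions of $(W_k,\mathcal R)$. Fano's inequality gives $\mathrm H(j_i\mid W_k,\mathcal R)\le1+\zeta_{k,i}\log_2q$. Hence
$$\mathrm H(W_k)\ge \mathrm I(j_1,\dots,j_r;W_k\mid\mathcal R)\ge\sum_{i=1}^r\big((1-\zeta_{k,i})\log_2q-1\big).$$

A binary string $W$ has a prefix-free encoding of length $2|W|+1$: write a 1 before each bit and a 0 at the end. So $\mathrm H(W_k)\le2\,\mathbb E|W_k|+1$. We sum over $k\in P$ and use (12), $r\ge1$ and $\log_2q\ge8$:
$$2\sum_{k\in P}\mathbb E|W_k|\ge|P|\,r\Big(\frac12\log_2q-2\Big)\ge\frac{|P|\,r}{4}\log_2q\ge\frac{\kappa r}8\log_2q .$$
Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $\kappa r\ge2^{-11}a^2\beta^2\Lambda^2/\varepsilon$. The cost of the protocol, averaged over $x$, is thus at least $2^{-15}a^2\beta^2\Lambda^2\log_2(q)/\varepsilon$. Some value of $x$ has a cost at least this large. ∎

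## C COMMUNICATION, COMPUTATION AND MEMORY

**Proof of Corollary 1.** Take $T=48\mu\beta^2S^2/\varepsilon$, so that the first term in Theorem 1 equals $\varepsilon/2$. Under the exact rule the second term vanishes. Under the accelerated rule with $N_k=N$ for all $k$, it equals $8\beta^2L\ln(2n)/N^2$. This is at most $\varepsilon/2$ for the stated value of $N$. ∎

**Proof of Corollary 2.** Since $n\ge r^2$, we have $q=\lfloor n/r\rfloor\ge r$, and so $n<(q+1)r\le2q^2$. Together with $q\ge256$, this gives $\lceil\log_22n\rceil\le3\log_2q$. The ratio between the bounds of Corollary 1 and Theorem 2 is therefore $O(S^2/\Lambda^2)$.

From $\sqrt{d_{(k)}}\le\Lambda/k$ we get $S\le\Lambda(1+\ln K)$. We also have $\Lambda^2\ge K^2d_{\rm med}/4$ and $S^2\le K^2\bar d$. These inequalities give both claims. ∎

**Computation and memory.** Under the accelerated and greedy rules, user $k$ recomputes $\pi_k$ at its exchanges, at $H_k$ grid points and at $N_k$ epoch starts. The expected number of such events in the network is at most
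$$2T+\sum_k(H_k+N_k)\le8T+K+\sum_kN_k .$$
Apart from the gradient evaluations, each event takes $O(n)$ operations, including the update of the running integral. A user stores a constant number of vectors of length at most $2n$, and one weight and one degree per neighbor. This amounts to $O(Kn+M)$ numbers in total.

**Running without a horizon.** Continue the algorithm with the same formulas until an integer time $\tau$, and substitute $t=\tau t'$. Compare the result with the algorithm on $t'\in[0,1]$ that has parameters $\tau\lambda$, $\tau N_k$ and $\tau H_k$. The balances differ by a factor $\tau^2$ and the rounded times by a factor $\tau$, so the prices are the same. The epochs, the distributions and the normalized output are then the same as well. Section A uses only that the grid size is an integer at least $6\lambda\sqrt{d_k}$, and this property is preserved by the rescaling. This proves the last claim of Remark 1.
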